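# Conditional Pareto-type tails with a convergent expansion: a sharp threshold for robustness to a fixed fraction of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional tail index when a fixed, unknown and covariate dependent fraction of the responses, bounded away from one, consists of outliers. Above a known level, normalized to 1, the genuine log-density is assumed to be that of a Pareto law plus a convergent series in powers $y^{-\lambda_k(x)}$. The coefficients and the exponents $\lambda_k(x)\ge k\lambda$ are unknown. Like the tail index, they are $s$-Hölder functions of $p$ covariates, with $s>p/2$. The outliers are arbitrary, except that they avoid a fixed interval $(1,R]$. We prove that the pointwise minimax risk is $n^{-e+o(1)}$, where
$$e=\min\Big\{\frac{s}{2s+p},\ \frac12-\frac2\pi\arctan R^{-\lambda/4}\Big\}.$$
If $R^\lambda>\cot^4\{\pi p/(8s+4p)\}$, the risk is of exact order $n^{-s/(2s+p)}$, as for uncontaminated strict Pareto responses. Below this threshold it is larger by a power of $n$. The upper bounds are attained by a minimum distance estimator and, at any fixed confidence level, without knowledge of $R$.

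**AMS Subject Classifications:** 62G32, 62G35, 62G08, 62C20.

**Keywords:** Pareto-type distribution, tail index, bias-correction, contamination, minimax rate, local estimation.

## 1 Introduction

Inference about a tail rests on the largest observations, and these are also the ones most exposed to gross errors. When the tail depends on covariates, only the large observations near the point of interest are used, so that even a small proportion of outliers can outnumber them. This paper determines, in an infinite dimensional model, how accurately a conditional tail index can be estimated when that proportion does not vanish. For background on extreme value statistics we refer to Beirlant *et al.* (2004).

The conditional distribution $F(\cdot;x)$ of a response $Y$ given $X=x\in\mathbb R^p$ is of Pareto type, with tail index $\gamma(x)>0$, if $y^{1/\gamma(x)}\{1-F(y;x)\}$ is slowly varying in $y$. We suppose that the responses are drawn from
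$$F_\epsilon(y;x)=(1-\epsilon(x))F(y;x)+\epsilon(x)\tilde F(y;x),\tag{1}$$
where $\tilde F$ generates the outliers.

Dierckx, Goegebeur and Guillou (2014) combined robustness and bias-correction by fitting the extended Pareto distribution locally with a density power divergence. Their theorems concern clean data. Their simulations use (1), with 1% or 5% of outliers placed beyond the 99.99% conditional quantile, and their method performs well there at $n=1000$. The usual asymptotic theory cannot account for this. In their design $F_\epsilon$ is itself of Pareto type, with the index of the outliers, so an estimator that is consistent for its tail index converges to the wrong value.

Other robust methods do not settle the matter. Bhattacharya *et al.* (2019) trim a vanishing proportion of the sample. Estimators for truncated tails assume a strict Pareto law (Aban *et al.*, 2006) or let the truncation point diverge (Beirlant *et al.*, 2016). Even for clean data, the error bounds for local estimators have the form $(nh^pt)^{-1/2}+h^s+t^{\beta}$; see Daouia *et al.* (2013) and Yoshida (2022). Here $h$ is a bandwidth, $t$ an exceedance probability, $s$ the smoothness in $x$, and $\beta$ the order of the first uncorrected bias term. Such a bound is at best of order $n^{-1/(2+p/s+1/\beta)}$, which is slower than the regression rate $n^{-s/(2s+p)}$ of Stone (1980).

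We ask more of the tail than a second order condition, namely a convergent expansion with unknown coefficients and unknown exponents. The Burr, Fréchet, Student and extended Pareto distributions all have one. Of the outliers we ask only that they avoid a fixed interval $(1,R]$ at the beginning of the range of convergence. For $s>p/2$ we obtain the minimax exponent for every $R$, and an explicit critical value $R_*$. If $R>R_*$, the rate is exactly $n^{-s/(2s+p)}$. Neither the outliers nor the infinitely many bias terms then cost even a logarithm, although the outliers may dominate the whole far tail. If $R<R_*$, every estimator loses a power of $n$. The design of Dierckx *et al.* (2014) lies above the threshold for $s=1,2,3$.

Recovering $\gamma$ from $(1,R]$ is an ill-posed extrapolation, and without covariates it always costs a power of $n$. With covariates, the error made by an imperfect extrapolation is itself smooth in $x$. It can therefore be learnt from a wider window, where the noise is smaller and a more accurate extrapolation is affordable. The threshold $R_*$ is the point at which the resulting series of corrections becomes summable.

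Several ingredients are classical. Telescoping over two resolutions underlies sparse grids and multilevel Monte Carlo (Smolyak, 1963; Heinrich, 2001). Lemma 2 starts from a Carleman formula (Aizenberg, 1993). Exponents given by harmonic measure are familiar in analytic continuation (Trefethen, 2020), and Brown and Grabovsky (2024) found a related power law for completely monotone functions. Laplace transforms with prescribed zeros are a standard tool for Müntz systems (Luxemburg and Korevaar, 1971), and the preprint [18] removes finitely many bias terms from a tail index estimator by a Müntz projection. Our estimator follows the minimum distance and multiresolution principles of Donoho and Liu (1988) and Davies and Kovac (2001). The main new step is Proposition 1, a sharp extrapolation formula that holds for unknown, possibly colliding exponents and preserves smoothness in the covariate.

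Section 2 contains the model, the estimator and the main results. Section 3 treats examples, including the design mentioned above. All proofs are in the appendix.

## 2 Estimation procedure and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. We estimate $\gamma(x_0)$ at a fixed $x_0\in[0,1]^p$. The conditions below concern only $x\in[0,1]^p$, and any other cube can be reduced to this one by an affine map.

Fix $s>p/2$, $\lambda>0$ and $L\ge\max\{3,2\lambda\}$. For a function on a cube $I$, let $\|\cdot\|_{s,I}$ be the largest of the sup norms of its derivatives of order less than $s$ and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. We omit $I$ when $I=[0,1]^p$. Put $\alpha:=1/\gamma$.

**Condition $(\mathcal E)$.** *On $(1,\infty)$, the distribution $F(\cdot;x)$ has the density*
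$$f(y;x)=C(x)\,y^{-\alpha(x)-1}\exp\Big\{\sum_{k\ge1}D_k(x)y^{-\lambda_k(x)}\Big\},\qquad\lambda_k(x)\ge k\lambda .$$

If the expansion holds above a known level $\sigma(x)$, one replaces $Y$ by $Y/\sigma(X)$. The exponents need not be separated, ordered, or multiples of one another, and any coefficient may vanish.

**Assumption $(\mathcal M)$.** *We have $\alpha\ge1/L$, $\|\alpha\|_s\le L$, $\|\lambda_k\|_s\le Lk$ for all $k$, and $\sum_k\|D_k\|_s\le L$.*

**Assumption $(\mathcal O)$.** *The law of $Y$ given $X=x$ is (1), and $\tilde F(\cdot;x)$ gives no mass to $(1,R]$, where $R>1$.*

**Assumption $(\mathcal B)$.** *On $[0,1]^p$, $X$ has a density $b$, and $w(x):=b(x)(1-\epsilon(x))C(x)$ lies in $[1/L,L]$.*

No smoothness is required of $b$, $\epsilon$, $C$ or $\tilde F$, and the outliers may be in the majority. We denote by $\mathcal P(R)$ the set of models that satisfy these four conditions.

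Some rigidity such as $(\mathcal E)$ is unavoidable. Suppose that only an asymptotic expansion were assumed. One could then multiply $f$ by $R'/y$ beyond a large $R'>R$ and declare the missing mass to be outliers. This changes $\gamma$ without changing the observed law.

Let $\Theta$ be the set of all $\theta=(\alpha,(D_k),(\lambda_k))$ that satisfy $(\mathcal M)$ and $\lambda_k\ge k\lambda$. Write $\gamma_\theta:=1/\alpha$ and
$$g_\theta(t;x):=\exp\Big\{-\alpha(x)t+\sum_kD_k(x)e^{-\lambda_k(x)t}\Big\},\qquad G_\theta(u;x):=\int_0^ug_\theta(t;x)\,dt .$$
The true parameter is $\theta_0$, and $\gamma_0:=\gamma_{\theta_0}$. On $[0,1]^p\times(0,\ln R]$ the pair $(X,\ln Y)$ has density $w(x)g_{\theta_0}(t;x)$. The unknown factor $w$ is handled by cross-multiplication, which leads to the statistic
$$S_n(\theta;u,v,\varphi):=\frac1n\sum_{i=1}^n\varphi(X_i)\Big[G_\theta(v;X_i)\mathbf 1\{1<Y_i\le e^u\}-G_\theta(u;X_i)\mathbf 1\{1<Y_i\le e^v\}\Big].$$
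For $0\le u,v\le\ln R$ and $\varphi$ vanishing outside $[0,1]^p$, its expectation is
$$S(\theta;u,v,\varphi)=\int\varphi(x)w(x)\big[G_\theta(v;x)G_{\theta_0}(u;x)-G_\theta(u;x)G_{\theta_0}(v;x)\big]dx,\tag{2}$$
which is zero at $\theta=\theta_0$.

We use all windows around $x_0$ at once. Put
$$\Delta_n:=n^{-s/(2s+p)},\qquad h_j:=2^jn^{-1/(2s+p)},\qquad I_j:=(1-h_j)x_0+h_j[0,1]^p,$$
for the integers $j\ge0$ with $h_j\le1$. Let $\mathcal H_j$ be the set of functions $\varphi$ that vanish outside $I_j$ and for which $z\mapsto\varphi((1-h_j)x_0+h_jz)$ has norm $\|\cdot\|_s\le1$. The discrepancy of $\theta$ up to level $\ell$ is
$$d_n(\theta,\ell):=\max_j\ \sup_{\varphi\in\mathcal H_j}\ \sup_{0\le u,v\le\ell}\ \frac{|S_n(\theta;u,v,\varphi)|}{(1+j)^2\sqrt{h_j^p/n}} .$$

Let $\Theta_0\subset\Theta$ be a countable subset whose functions $G_\theta$ are uniformly dense among all $G_\theta$. Let $\hat\theta$ be its first element with $d_n(\hat\theta,\ln R)\le\inf_{\Theta}d_n(\theta,\ln R)+1$. The estimator is
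$$\hat\gamma_n(x_0):=\gamma_{\hat\theta}(x_0).$$
It depends on $s$, $\lambda$, $L$ and $R$. It is defined by an infinite dimensional minimization, and we make no claim about its computational cost.

The first lemma controls the random part of the discrepancy.

**Lemma 1** *There is a constant $C_0=C_0(p,s,\lambda,L)$ with the following property. For every model in $\mathcal P(R)$ there is a random variable $Z_n$ with $\mathbb EZ_n\le C_0$ such that*
$$|S_n-S|(\theta;u,v,\varphi)\le Z_n(1+j)^2\sqrt{h_j^p/n}$$
*for all $\theta\in\Theta$, all $j$, all $\varphi\in\mathcal H_j$ and $0\le u,v\le\ln R$. In particular $d_n(\theta_0,\ln R)\le Z_n$. This remains true if an adversary who sees the sample replaces up to $1/\Delta_n$ of the pairs $(X_i,Y_i)$.*

The next lemma provides an extrapolation kernel adapted to the exponents $1,2,3,\dots$

**Lemma 2** *Let $0<\omega<1$ and $a:=\tan^2\{\pi(1-\omega)/4\}$. There is a constant $C=C(\omega)$ with the following property. For every $\tau\ge1/\omega$ there are an integer $m\in[0,\tau]$ and a real function $\nu_0$ on $[0,\ln(1/a)]$ whose Laplace transform $N(z):=\int e^{-zt}\nu_0(t)dt$ satisfies*

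*(i) $N(0)=1$ and $\int|\nu_0|\le Ce^{(1-\omega)\tau}$;*

*(ii) $N$ has a zero $z_j\in(j-\frac12,j+\frac12)$ for each $j=1,\dots,m$;*

*(iii) $|N(z)|\le Ce^{-\omega\tau}$ if $\operatorname{Re}z\ge m+\frac32$ and $|\operatorname{Im}z|\le1$.*

By moving these zeros we can remove the exponents of two arbitrary members of $\Theta$. Define
$$\omega(R):=1-\frac4\pi\arctan R^{-\lambda/4}.$$

**Proposition 1** *Fix $\ell>0$ and $0<\omega<\omega(e^\ell)$, and let $\Gamma_\theta(t;x):=G_\theta(t;x)/G_\theta(\ell;x)$. There is a constant $C$, depending only on $p,s,\lambda,L,\ell,\omega$, with the following property. Let $\tau\ge1/\omega$, and let $I\subset[0,1]^p$ be a cube containing $x_0$ whose side $h$ satisfies $h^{s\wedge1}\le1/(C\tau^2)$. Then for all $\theta,\theta'\in\Theta$ one can write*
$$\alpha(x)-\alpha'(x)=\int_0^\ell\psi(t;x)\{\Gamma_\theta(t;x)-\Gamma_{\theta'}(t;x)\}\,dt+r(x),\qquad x\in I,$$
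*where*
$$\sup_t\|\psi(t;\cdot)\|_{s,I}\le C\tau^Ce^{(1-\omega)\tau},\qquad\|r\|_{s,I}\le C\tau^Ce^{-\omega\tau}.$$

Note that the remainder is small in Hölder norm, and not only uniformly. This is what allows a different $\tau$ in each window, and it leads to our main result.

**Theorem 1** *Let $s>p/2$, $R>1$ and $0<\omega<\omega(R)$. There is a constant $C$ such that, for all $n\ge2$,*
$$\sup_{\mathcal P(R)}\mathbb E|\hat\gamma_n(x_0)-\gamma_0(x_0)|\le C\big(n^{-s/(2s+p)}+n^{-\omega/2}\big).$$
*The bound continues to hold if, in addition, up to $n^{s/(2s+p)}$ observations are replaced adversarially by values that are not restricted by $(\mathcal O)$.*

Neither exponent can be improved. Let $\mathcal R_n(R):=\inf\sup_{\mathcal P(R)}\mathbb E|\check\gamma-\gamma_0(x_0)|$, where the infimum is over all estimators $\check\gamma$.

**Theorem 2** *Let $R>1$ and $\omega>\omega(R)$. There is $c>0$ such that, for all large $n$,*
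$$\mathcal R_n(R)\ge c\big(n^{-s/(2s+p)}+n^{-\omega/2}\big).$$
*The first term is needed already for uncontaminated strict Pareto responses. For any given $\epsilon_0\in(0,1)$, the second is needed already when $Y$ is independent of $X$, $\epsilon\le\epsilon_0$, and all outliers exceed $R$.*

We have $\omega(R)>2s/(2s+p)$ exactly when $R$ exceeds
$$R_*:=\Big(\cot\frac{\pi p}{8s+4p}\Big)^{4/\lambda}.$$
The two theorems therefore give the following phase transition.

**Corollary 1** *Let $s>p/2$. For every $R>1$,*
$$\lim_{n\to\infty}\frac{-\ln\mathcal R_n(R)}{\ln n}=\min\Big\{\frac s{2s+p},\frac{\omega(R)}2\Big\}.$$
*If $R>R_*$, then $\mathcal R_n(R)\asymp n^{-s/(2s+p)}$. If $R<R_*$, the limit is strictly smaller than $s/(2s+p)$.*

For $R\le R_*$ we determine only the exponent, and we do not treat $s\le p/2$. Since $\omega(R)<1$, the last statement of Theorem 2 also shows that without covariates no finite $R$ restores the rate $n^{-1/2}$.

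Finally, the place where the outliers begin need not be known. One can take the member of the model that fits the data furthest into the tail. For $M\ge1$, let $\tilde\ell$ be the largest $\ell\in\{0,1/n,2/n,\dots,n\}$ such that $d_n(\theta,\ell)\le M$ for some $\theta\in\Theta_0$. Let $\tilde\theta$ be the first such $\theta$, and put $\tilde\gamma_n(x_0):=\gamma_{\tilde\theta}(x_0)$.

**Theorem 3** *Let $s>p/2$, $R>1$ and $0<\omega<\omega(R)$. There is a constant $C$ such that for all $n\ge2$, all $M\ge1$ and every model in $\mathcal P(R)$, the following statements hold together with probability at least $1-C_0/M$.*

*(i) The estimator $\tilde\gamma_n$, which does not depend on $R$, satisfies $|\tilde\gamma_n(x_0)-\gamma_0(x_0)|\le CM(\Delta_n+n^{-\omega/2})$.*

*(ii) The confidence set $\{\gamma_\theta(x_0):\theta\in\Theta,\ d_n(\theta,\ln R)\le M\}$, which does depend on $R$, contains $\gamma_0(x_0)$ and has diameter at most $CM(\Delta_n+n^{-\omega/2})$.*

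## 3 Examples

Many standard densities have the form $Cy^{-\alpha-1}\exp A(y^{-\beta})$, with $A$ analytic near zero and $A(0)=0$. For instance, $\beta=\alpha$ for the Fréchet distribution, $\beta=1$ for the generalized Pareto distribution, $\beta=2$ for Student's distribution, and $\beta=-\rho/\gamma$ for the extended Pareto distribution. Suppose that the parameters are $s$-Hölder functions of $x$ with values in a compact subset of the parameter space. Then $Y/\sigma$ satisfies $(\mathcal E)$ and $(\mathcal M)$, with $\lambda_k=k\beta$ and $\lambda=\inf\beta$, for sufficiently large constants $\sigma$ and $L$. The estimator is not told the family, nor that the exponents are equally spaced.

Consider in more detail the Burr distribution $1-F(y;x)=(1+y^{\beta(x)})^{1/\rho(x)}$, where $\beta=-\rho/\gamma$. Its density is
$$f(y;x)=\alpha(x)\,y^{-\alpha(x)-1}(1+y^{-\beta(x)})^{1/\rho(x)-1}.$$
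Any $\sigma>1$ may be used, and then
$$D_k=\Big(\frac1\rho-1\Big)\frac{(-1)^{k+1}}{k}\,\sigma^{-k\beta}.$$
Take $\rho=-1$, and suppose that the outliers exceed the conditional quantile of order $q>1/2$, which is $\{q/(1-q)\}^{\gamma(x)}$. By working on a small cube around $x_0$ and taking $\sigma$ close to 1, we can make $R^\lambda$ arbitrarily close to $q/(1-q)$. Hence the regression rate is attained as soon as $q/(1-q)>R_*^\lambda$. Table 1 gives some values.

| $s/p$ | rate | $R_*^\lambda$ (rounded) | sufficient order $q$ |
|---|---|---|---|
| 1 | $n^{-1/3}$ | 194 | 99.5% |
| 2 | $n^{-2/5}$ | 1589 | 99.94% |
| 3 | $n^{-3/7}$ | 6205 | 99.985% |

Table 1: The critical value, and a Burr quantile ($\rho=-1$) beyond which outliers do not affect the rate. The critical value is sharp for $\mathcal P(R)$, not for the Burr subfamily.

Dierckx *et al.* (2014) simulate from this Burr model with $p=1$ and an infinitely differentiable function $\gamma<1$. Their outliers have tail index 2 and exceed the quantile of order 99.99%. Provided the covariate density is bounded away from zero and infinity near $x_0$, all three rows of Table 1 apply to each of their contaminated settings.

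For comparison, their Theorem 3 concerns clean data under a second order condition. In this Burr model it requires $r_nh\to0$ and $r_nt=O(1)$, where $r_n\asymp(nht)^{1/2}$ is its normalization and $t$ is the exceedance probability. This forces $r_n=o(n^{1/4})$.

## Appendix

Constants $C$ and $c$ may change from line to line. They never depend on $n$, $j$, $\tau$, $M$ or the particular model.

We use two consequences of the product and chain rules on a cube $I\subset[0,1]^p$, with constants depending only on $p$ and $s$. First, $\|\varphi\psi\|_{s,I}\le C\|\varphi\|_{s,I}\|\psi\|_{s,I}$. Second, suppose that $\Phi$ and its partial derivatives up to order $\lceil s\rceil$ are bounded by $B$ on a convex set containing the range of $(\varphi_1,\dots,\varphi_d)$. Then
$$\|\Phi(\varphi_1,\dots,\varphi_d)\|_{s,I}\le CB\Big(1+\sum_k\|\varphi_k\|_{s,I}\Big)^{\lceil s\rceil}.\tag{3}$$
In particular $\|e^{-\lambda_kt}\|_s\le Ce^{-k\lambda t/2}$ for $t\ge0$. It follows that, uniformly over $\Theta$,
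$$g_\theta(t;x)\ge e^{-L(1+t)},\qquad\|g_\theta(t;\cdot)\|_s\le Ce^{-t/(2L)},\qquad\sup_{u\ge0}\|G_\theta(u;\cdot)\|_s\le C.\tag{4}$$
It also follows that $\|\partial_tg_\theta(t;\cdot)\|_s$ is uniformly bounded on $t\ge t_0$, for every $t_0>0$.

### Proof of Lemma 1

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. Let $\mathcal F_j$ be the class of functions $\varphi(x)\mathbf 1\{1<y\le e^u\}$ with $\varphi\in\mathcal H_j$ and $0\le u\le\ln R$. It has the envelope $E_j:=\mathbf 1\{x\in I_j,\,1<y\le R\}$. By $(\mathcal B)$ and (4), $PE_j\le Ch_j^p$ with $C$ independent of $R$.

For $0<\eta\le1$, the set $\mathcal H_j$ is covered by $\exp(C\eta^{-p/s})$ uniform balls of radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The indicators are bracketed by means of $O(\eta^{-2})$ quantiles of $Y$ given $E_j=1$. Therefore the number $N_j(\eta)$ of $L_2(P)$-brackets of size $\eta(PE_j)^{1/2}$ needed to cover $\mathcal F_j$ satisfies $\ln N_j(\eta)\le C\eta^{-p/s}$. The bracketing maximal inequality (*ibid.*, Theorem 2.14.2) and $s>p/2$ give
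$$\mathbb E\|P_n-P\|_{\mathcal F_j}\le C\sqrt{PE_j/n}\int_0^1\sqrt{1+\ln N_j(\eta)}\,d\eta\le C\sqrt{h_j^p/n}.$$

By (4), $\varphi G_\theta(v;\cdot)\in C\mathcal H_j$ for all $\varphi\in\mathcal H_j$, $\theta$ and $v$. Thus $|S_n-S|\le C\|P_n-P\|_{\mathcal F_j}$, and we may take
$$Z_n:=C\sum_j\frac{\|P_n-P\|_{\mathcal F_j}}{(1+j)^2\sqrt{h_j^p/n}}.$$
Replacing up to $1/\Delta_n$ observations changes $\|P_n-P\|_{\mathcal F_j}$ by at most $2/(n\Delta_n)=2\sqrt{h_0^p/n}$. This adds at most a constant to $Z_n$. ∎

### Proof of Lemma 2

The Möbius map
$$\xi(\zeta):=\frac{1-a}{1+a}\cdot\frac{1+\zeta}{1-\zeta}$$
sends the unit disc onto the right half-plane and $[a,1)$ onto $[1,\infty)$. Moreover $\xi(0)=\cos\{\pi(1-\omega)/2\}$. With the principal branch, the function
$$U(\zeta):=\frac2\pi\arccos\xi(\zeta)\tag{5}$$
is analytic in the disc slit along $[a,1)$, is real on $(-1,a)$, and satisfies $0<\operatorname{Re}U<1$ and $U(0)=1-\omega$. It has continuous boundary values except at $\zeta=1$. On the circle their real part is 1. On the two sides of the slit they are purely imaginary and opposite.

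Put $\Phi:=e^{-\tau U}$, and let $\Phi_+$ and $\Phi_-=\overline{\Phi_+}$ be its boundary values on $(0,1)$ from above and below. For $\operatorname{Re}z>0$ set
$$Q(z):=\int_0^1v^{z-1}\Phi(-v)\,dv .$$
We apply Cauchy's theorem to $\zeta^{z-1}\Phi(\zeta)$ in the upper and lower half-discs. Since $|\Phi|\le1$, small arcs around 0 and 1 contribute nothing in the limit. We obtain
$$\int_0^1v^{z-1}\Phi_+(v)\,dv=e^{i\pi z}Q(z)-i\int_0^\pi e^{iz\vartheta}\Phi(e^{i\vartheta})\,d\vartheta,$$
$$\int_0^1v^{z-1}\Phi_-(v)\,dv=e^{-i\pi z}Q(z)+i\int_{-\pi}^0e^{iz\vartheta}\Phi(e^{i\vartheta})\,d\vartheta .$$
Subtract the two identities, substitute $v=e^{-t}$, and recall that $|\Phi|=e^{-\tau}$ on the circle. This shows that the entire function
$$N_0(z):=\frac1\pi\int_0^{\ln(1/a)}e^{-zt}\operatorname{Im}\Phi_+(e^{-t})\,dt$$
satisfies
$$\Big|N_0(z)-\frac{\sin\pi z}\pi Q(z)\Big|\le e^{-\tau+\pi|\operatorname{Im}z|},\qquad\operatorname{Re}z>0.\tag{6}$$

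As $z\downarrow0$ we have $zQ(z)\to\Phi(0)=e^{-(1-\omega)\tau}$. Since $\omega\tau\ge1$, (6) gives $N_0(0)\ge\frac12e^{-(1-\omega)\tau}$. Hence $N:=N_0/N_0(0)$ satisfies (i).

The function $Q$ is positive and decreasing on $(0,\infty)$. Let $m$ be the smallest integer $m\ge0$ with $Q(m+\frac32)\le\pi e^{-\tau}$. To bound $m$, note that $\arccos\xi\ge\frac\pi2(1-\xi)$ on $[0,1]$ and that $0\le\xi(-v)\le1-v\le\ln(1/v)$. Thus $\Phi(-v)\le e^{-\tau}v^{-\tau}$, so $Q(z)\le e^{-\tau}/(z-\tau)$ for $z>\tau$. It follows that $m$ exists and $m\le\tau$.

If $m\ge1$, then $Q(j+\frac12)>\pi e^{-\tau}$ for $j=0,\dots,m$. By (6), $N_0(j+\frac12)$ then has the sign $(-1)^j$, which proves (ii). Finally $|Q(z)|\le Q(\operatorname{Re}z)\le\pi e^{-\tau}$ when $\operatorname{Re}z\ge m+\frac32$, so (6) gives (iii). ∎

### Proof of Proposition 1

After the change of variable $t\mapsto\lambda t/2$, which affects only constants, we may assume that $\lambda=2$. With $a$ as in Lemma 2, the inequality $\omega<\omega(e^\ell)$ then means that $t_0:=\{\ell-\ln(1/a)\}/3$ is positive.

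*Step 1: the exponents.* Pool the functions $\lambda_k$ and $\lambda_k'$. Relabel them $\mu_1,\mu_2,\dots$ so that $\mu_k^\circ:=\mu_k(x_0)$ is nondecreasing. Let $d_k$ be the corresponding coefficients, with a minus sign for those of $\theta'$. Write $q:=\partial_t\Gamma_\theta$ and $q':=\partial_t\Gamma_{\theta'}$. For some function $c(x)$,
$$\ln\frac{q(t;x)}{q'(t;x)}=c(x)-\{\alpha(x)-\alpha'(x)\}t+\sum_kd_k(x)e^{-\mu_k(x)t}.\tag{7}$$
Each of the two original sequences has at most $v/2$ members not exceeding $v$ at $x_0$. Together with $(\mathcal M)$, this gives
$$k\le\mu_k^\circ\le Ck,\qquad\|\mu_k\|_s\le C\mu_k^\circ,\qquad\sum_k\|d_k\|_s\le C.\tag{8}$$

*Step 2: moving the zeros.* Take $N$, $m$ and $z_1,\dots,z_m$ from Lemma 2. Let $\Xi$ be the Laplace transform of a fixed $C^\infty$ probability density supported in $[t_0,2t_0]$. Put $\varrho:=1/\{4(m+2)\}$. For $\boldsymbol\mu$ in the polydisc
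$$\mathcal D:=\{\boldsymbol\mu\in\mathbb C^{m+2}:|\mu_k-\mu_k^\circ|\le\varrho\ \text{ for all }k\le m+2\},$$
define the entire function
$$K(z;\boldsymbol\mu):=z\,N(z)\,\Xi(z)\,\frac{\prod_{k=1}^{m+2}(1-z/\mu_k)}{\prod_{j=1}^m(1-z/z_j)}.$$

This is the Laplace transform of a $C^\infty$ function $\nu(t;\boldsymbol\mu)$ supported in $[t_0,\ell-t_0]$. Indeed, $N\Xi$ is such a transform. If the transform of such a function $\nu_1$ vanishes at $z_j$, its quotient by $z-z_j$ is the transform of $t\mapsto\int_{-\infty}^te^{z_j(t-u)}\nu_1(u)du$, which is supported in the same interval. Multiplication by $z$ corresponds to differentiation. The function $\nu$ is a polynomial in the $1/\mu_k$, and it is real when $\boldsymbol\mu$ is real. By construction,
$$K(0;\boldsymbol\mu)=0,\qquad\partial_zK(0;\boldsymbol\mu)=1,\qquad K(\mu_k;\boldsymbol\mu)=0\quad(k\le m+2).\tag{9}$$

*Step 3: two bounds.* We pair $z_j$ with $\mu_{j+2}$, and note that $\mu_{j+2}^\circ>z_j+\frac32$ by (8).

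For purely imaginary $z$,
$$|1-z/\mu_{j+2}|\le\frac{1+\varrho}{1-\varrho}\,|1-z/\mu_{j+2}^\circ|\le\frac{1+\varrho}{1-\varrho}\,|1-z/z_j| .$$
The $m$-th power of $(1+\varrho)/(1-\varrho)$ is bounded, and each of the two unpaired factors is at most $C(1+|z|)$. By Lemma 2(i), $|K(iy;\boldsymbol\mu)|\le Ce^{(1-\omega)\tau}(1+|y|)^3|\Xi(iy)|$ for real $y$. Since $\Xi(iy)$ decreases faster than any power, Fourier inversion gives
$$|\nu(t;\boldsymbol\mu)|+|\partial_t\nu(t;\boldsymbol\mu)|\le Ce^{(1-\omega)\tau},\qquad\boldsymbol\mu\in\mathcal D.\tag{10}$$

Next let $\operatorname{Re}z\ge\mu_{m+3}^\circ-\varrho$ and $|\operatorname{Im}z|\le\varrho$. For $j\le m$ we have $|\mu_{j+2}|\ge z_j$ and
$$|z-\mu_{j+2}|\le\operatorname{Re}z-\mu_{j+2}^\circ+4\varrho\le\operatorname{Re}z-z_j\le|z-z_j| .$$
Each paired ratio therefore has modulus at most one. Moreover $\operatorname{Re}z\ge m+\frac32$ by (8). Lemma 2(iii) now gives, for these $z$ and all $\boldsymbol\mu\in\mathcal D$,
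$$|K(z;\boldsymbol\mu)|\le Ce^{-\omega\tau}(1+|z|)^3e^{-t_0\operatorname{Re}z}.\tag{11}$$

*Step 4: dependence on $x$.* Let $\boldsymbol\mu(x):=(\mu_1(x),\dots,\mu_{m+2}(x))$. By (8), $|\mu_k(x)-\mu_k^\circ|\le C\mu_k^\circ h^{s\wedge1}$ on $I$. We also have $\mu_{m+3}^\circ\le C\tau$ and $\varrho\ge c/\tau$. If the constant in the condition on $h$ is large enough, it follows that, on $I$,
$$|\mu_k(x)-\mu_k^\circ|\le\varrho/2\quad(k\le m+2),\qquad\mu_k(x)\ge\max\{\mu_{m+3}^\circ-\varrho/2,\ k/2\}\quad(k\ge m+3).$$
On the convex real sets described by these inequalities, we apply Cauchy's estimates with radius $\varrho/2$ to (10) and (11). Each derivative in $z$ or $\boldsymbol\mu$ costs a factor of at most $C\tau$. Then (3) and (8) give
$$\|\nu(t;\boldsymbol\mu(\cdot))\|_{s,I}+\|\partial_t\nu(t;\boldsymbol\mu(\cdot))\|_{s,I}\le C\tau^Ce^{(1-\omega)\tau},\tag{12}$$
$$\|K(\mu_k(\cdot);\boldsymbol\mu(\cdot))\|_{s,I}\le C\tau^Ck^Ce^{-t_0k/4}e^{-\omega\tau},\qquad k\ge m+3.\tag{13}$$

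*Step 5: the identity.* Integrate (7) against $\nu(t;\boldsymbol\mu(x))$ and use (9). This yields
$$\alpha(x)-\alpha'(x)=\int\nu(t;\boldsymbol\mu(x))\ln\frac{q(t;x)}{q'(t;x)}\,dt+r(x),\qquad r(x):=-\sum_{k\ge m+3}d_k(x)K(\mu_k(x);\boldsymbol\mu(x)).$$
The bound on $r$ follows from (8) and (13).

Finally write $\ln(q/q')=(q-q')\Lambda$, with $\Lambda:=\int_0^1\{vq+(1-v)q'\}^{-1}dv$. By (3), (4) and the remark after (4), both $\Lambda(t;\cdot)$ and $\partial_t\Lambda(t;\cdot)$ have bounded norm $\|\cdot\|_s$ for $t\in[t_0,\ell]$. An integration by parts gives the stated identity with $\psi:=-\partial_t(\nu\Lambda)$, and (12) bounds $\psi$. ∎

### Proof of Theorem 1

We prove the following inequality. If $0<\ell\le\ln R$ and $0<\omega<\omega(e^\ell)$, then for every $\theta\in\Theta$,
$$|\gamma_\theta(x_0)-\gamma_0(x_0)|\le CB\,(\Delta_n+n^{-\omega/2}),\qquad B:=1+Z_n+d_n(\theta,\ell).\tag{14}$$
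The theorem follows by taking $\ell=\ln R$ and $\theta=\hat\theta$, since then $B\le2+2Z_n$ by Lemma 1.

Let $\delta:=1/\gamma_\theta-1/\gamma_0$. As $|\gamma_\theta-\gamma_0|\le L^2|\delta|$, it suffices to bound $\delta(x_0)$. As $\delta$ is bounded, we may assume that $n$ is large.

Take $v=\ell$ in (2). The bracket in (2) then equals $G_\theta(\ell;x)G_{\theta_0}(\ell;x)\{\Gamma_{\theta_0}-\Gamma_\theta\}(u;x)$. By (3) and (4), the reciprocal of $G_\theta(\ell;\cdot)G_{\theta_0}(\ell;\cdot)$ has bounded Hölder norm, so it can be absorbed into the test function. Lemma 1 and the definition of $d_n$ therefore give
$$\Big|h_j^{-p}\int\varphi(x)w(x)\{\Gamma_\theta-\Gamma_{\theta_0}\}(u;x)\,dx\Big|\le CB(1+j)^2(nh_j^p)^{-1/2}\tag{15}$$
for all $\varphi\in\mathcal H_j$ and $u\le\ell$. Note that $(nh_j^p)^{-1/2}=\Delta_n2^{-jp/2}$ and $h_j^s=\Delta_n2^{js}$.

Consider the monomials of degree less than $s$, rescaled to $I_j$. By $(\mathcal B)$, their Gram matrix for the measure $h_j^{-p}w(x)dx$ on $I_j$ has eigenvalues bounded away from zero. Hence there is a polynomial $W_j$ with $W_j\mathbf 1_{I_j}\in C\mathcal H_j$ such that the functional
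$$A_j\phi:=h_j^{-p}\int_{I_j}W_j\,\phi\,w\,dx$$
equals $\phi(x_0)$ whenever $\phi$ is a polynomial of degree less than $s$. By Taylor's theorem,
$$|A_j\phi-\phi(x_0)|\le Ch_j^s\|\phi\|_{s,I_j}.\tag{16}$$

Let $J$ be the largest index with $h_J\le(\ln n)^{-3/(s\wedge1)}$. For large $n$, Proposition 1 applies on $I_J$, with $\theta'=\theta_0$, for all $\tau\in[1/\omega,\ln n]$. We decompose
$$\delta(x_0)=\{\delta(x_0)-A_0\delta\}+\sum_{j<J}(A_j-A_{j+1})\delta+A_J\delta=:T_1+T_2+T_3 .$$
By (16), $|T_1|\le C\Delta_n$.

For the $j$-th term of $T_2$ we use Proposition 1 with $\tau=1/\omega+j(s+p/2)\ln2$, which is at most $1/\omega+\frac12\ln n$. We bound the integral part by (15), for each $t$, with the test functions $W_j\psi(t;\cdot)\mathbf 1_{I_j}$ and $W_{j+1}\psi(t;\cdot)\mathbf 1_{I_{j+1}}$. We bound the remainder by (16), since $r(x_0)$ cancels in the difference. With $\chi:=s-\omega(s+p/2)$, this gives
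$$|(A_j-A_{j+1})\delta|\le C(1+j)^C\Delta_n\big\{B\,2^{-jp/2}e^{(1-\omega)\tau}+2^{js}e^{-\omega\tau}\big\}\le CB(1+j)^C\Delta_n2^{j\chi}.$$
If $\chi<0$, summation gives $|T_2|\le CB\Delta_n$. If $\chi\ge0$, then $\Delta_n2^{J\chi}\le h_0^{s-\chi}=n^{-\omega/2}$, and so $|T_2|\le CB(\ln n)^Cn^{-\omega/2}$.

For $T_3$ we use Proposition 1 with $\tau=\frac12\ln n$. By (15) and (16),
$$|T_3|\le C(\ln n)^C\big\{B\,n^{(1-\omega)/2}(nh_J^p)^{-1/2}+n^{-\omega/2}\big\}\le CB(\ln n)^Cn^{-\omega/2}.$$

Altogether $|\delta(x_0)|\le CB\{\Delta_n+(\ln n)^Cn^{-\omega/2}\}$. This holds for every positive $\omega<\omega(e^\ell)$. Applying it with a slightly larger value removes the logarithm and proves (14). ∎

### Proof of Theorem 2

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of $(X,Y)$ have Kullback–Leibler divergence at most $C/n$, then every estimator has, under one of them, a risk of at least $c$ times the difference between the two values of $\gamma(x_0)$. Throughout, $X$ is uniform on $[0,1]^p$.

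*The first term.* Take $\epsilon=0$ and strict Pareto responses. Compare $\alpha=1$ with $\alpha(x)=1+c\Delta_n\phi((x-x_0)/h_0)$, where $\phi\ge0$ is smooth and compactly supported, with $\phi(0)=1$. For small $c$ both models belong to $\mathcal P(R)$. Their divergence is at most $C\Delta_n^2h_0^p=C/n$.

*The second term.* Choose $\omega'$ with $\omega(R)<\omega'<\min\{\omega,1\}$. Define $a$ and $U$ as in Lemma 2 and (5), with $\omega'$ in place of $\omega$. Then $\varrho:=aR^{\lambda/2}$ is less than 1. Put $\tau:=\frac12\ln n$ and
$$\Psi(\zeta):=\cosh\{\tau U(\varrho\zeta)\}.$$
The boundary values of $U$ on the two sides of the slit are opposite, and $\cosh$ is even. Hence $\Psi$ extends continuously across the slit, and by Morera's theorem it is analytic in $|\zeta|<1/\varrho$. It has real Taylor coefficients, and
$$|\Psi|\le e^\tau,\qquad|\Psi|\le1\ \text{ on }[R^{-\lambda/2},1],\qquad\Psi(0)=\cosh\{(1-\omega')\tau\},\qquad|\Psi'(0)|\le C\tau\Psi(0).$$

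We remove the linear term by setting
$$H(\zeta):=\tau^{-2}e^{-\tau}\Big(1-\frac{\Psi'(0)}{\Psi(0)}\zeta\Big)\Psi(\zeta)=\delta_n+\sum_{k\ge2}b_k\zeta^k .$$
Then $\delta_n\to0$, and $\delta_n\ge n^{-\omega'/2}/(2\tau^2)\ge n^{-\omega/2}$ for large $n$. Cauchy's estimates give $|b_k|\le C\varrho^k/\tau$, so that $\sum_k|b_k|\to0$. On $[R^{-\lambda/2},1]$ we have $|H|\le Cn^{-1/2}/\tau$.

We now assign the even powers to one model and the odd powers to the other. Let $e_k:=2b_k/(k\lambda)$, and define for $t>0$
$$m_0(t):=\Big(1-\frac{\epsilon_0}2\Big)\exp\Big\{-t-\sum_{k\ge1}e_{2k}e^{-k\lambda t}\Big\},$$
$$m_1(t):=\Big(1-\frac{\epsilon_0}2\Big)\exp\Big\{-\sum_{k\ge2}e_k-(1+\delta_n)t+\sum_{k\ge1}e_{2k+1}e^{-(k+1/2)\lambda t}\Big\}.$$
Termwise integration gives
$$\ln\frac{m_0(t)}{m_1(t)}=\int_0^tH(e^{-\lambda u/2})\,du=o(n^{-1/2}),\qquad\text{uniformly for }0<t\le\ln R.\tag{17}$$
Both $m_0$ and $m_1$ converge in $L_1$ to $(1-\epsilon_0/2)e^{-t}$.

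In model $i\in\{0,1\}$, let $\ln Y$ be independent of $X$ and have the following law:

- density $m_i$ on $(0,\ln R]$;
- density $\max\{m_0,m_1\}$ on $(\ln R,\infty)$;
- an atom at $1+\ln R$ carrying the remaining mass, which tends to $\epsilon_0/2$.

This law is the sum of $m_i(t)dt$ and a nonnegative measure on $(\ln R,\infty)$. It is thus of the form (1). The genuine density of $\ln Y$ is $m_i/\int m_i$, the contamination fraction is $1-\int m_i\to\epsilon_0/2$, and all outliers exceed $R$. The exponents are $k\lambda$ in model 0 and $(k+\frac12)\lambda$ in model 1. Since $L\ge\max\{3,2\lambda\}$, both models belong to $\mathcal P(R)$ for large $n$.

By (17), the masses of the two atoms differ by $o(n^{-1/2})$. The chi-square divergence between the two laws, and hence their Kullback–Leibler divergence, is therefore $o(1/n)$. The two tail indices differ by $\delta_n/(1+\delta_n)\ge\frac12n^{-\omega/2}$. ∎

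### Proof of Theorem 3

By Lemma 1 and Markov's inequality, $Z_n<M$ with probability at least $1-C_0/M$. On this event $d_n(\theta_0,\ln R)<M$. Statement (ii) then follows from (14) with $\ell=\ln R$.

For (i), fix $\ell<\ln R$ with $\omega<\omega(e^\ell)$. Since tail indices in $\Theta$ are bounded, we may assume that $n$ is large. The discrepancy is continuous in $G_\theta$ for the uniform norm, so some $\theta\in\Theta_0$ also has $d_n(\theta,\ln R)<M$. As $d_n$ is nondecreasing in its second argument, we get $\tilde\ell\ge\ln R-1/n\ge\ell$, and therefore $d_n(\tilde\theta,\ell)\le M$. Now (14) applies to $\tilde\theta$ with $B\le3M$. ∎
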